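\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\def\Tr{\mathrm{Tr}\,}
\def\ind{\mathrm{ind}\,}
\def\diag{\mathrm{diag}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\bJ{\mathbf{J}}
\def\bM{\mathbf{M}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cW{\mathcal{W}}
\def\fE{\mathfrak{E}}
\def\fS{\mathfrak{S}}
\def\eps{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Optimal order of state-space approximations for quadratic-exponential functional rates of linear quantum stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how large a Riccati equation must be in order to approximate the growth rate of the quadratic-exponential functional for a stable linear quantum stochastic system with $n$ variables, vacuum input fields and a nonsingular noise commutator matrix. The rate is an integral over frequency, and we measure accuracy by the $L^1$ error in the integrand. This is the error in the rate itself if the approximation errs on the same side at all frequencies. For a fixed system and a fixed subcritical risk sensitivity parameter, we prove that the best classical Gaussian models of order $\nu$ have error $\exp(-(2/n_*+o(1))\nu\ln\nu)$, where $n_*\in(0,n]$ depends only on the system and is generically equal to $n$. The cascade truncation of Vladimirov and Petersen, whenever defined, is one-sided and has $1/(2n)$ in place of $2/n_*$. For generic systems, its order can therefore be reduced asymptotically by a factor of exactly four. The generic factor is exactly two if the matrix spectral function has to be retained, and at most eight for linear combinations of Riccati and Lyapunov rates. The lower bounds follow from a Roth-type theorem on uniform rational approximation of functions with exponential singularities.
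\end{abstract}

\end{frontmatter}

\section*{Abbreviations}

\begin{tabular}{ll}
ALE & algebraic Lyapunov equation\\
ARE & algebraic Riccati equation\\
LHP & open left half-plane\\
OQHO & open quantum harmonic oscillator\\
QEF & quadratic-exponential functional
\end{tabular}

\section{Introduction}

Open quantum harmonic oscillators (OQHOs) are the basic models of linear quantum systems theory \cite{NY}. Their variables obey linear stochastic differential equations in the sense of Hudson and Parthasarathy \cite{HP}. A risk-sensitive measure of their performance is the quadratic-exponential functional (QEF), that is, the exponential moment of a time integral of a quadratic form in the system variables. Its growth rate controls large deviations of the trajectories and worst-case mean square costs under relative entropy uncertainty \cite{VPJ18,VPJ21}.

For a classical linear system, this rate is found from one algebraic Riccati equation (ARE) of the same order as the system \cite{MG}. The quantum rate is the frequency integral of the logarithm of a nonrational function \cite{VPJ21}. Vladimirov and Petersen \cite{VP} expressed it through a classical Gaussian process generated by an infinite cascade, a technique which they later applied to coherent control synthesis \cite{VP23}. For an OQHO with $n$ variables, the $r$th truncation of the cascade leads to an ARE of order $4(r+1)n$. Fast convergence is observed in \cite{VP}, and an alternative choice of coefficients is tested there, but without error estimates. This raises the question of how much can be gained by changing the coefficients, the cascade or the entire shaping filter.

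The present paper answers this question asymptotically, for a fixed system and risk sensitivity parameter under the standing assumptions of \cite{VP}. We allow any stable filter and any symmetric weight, and measure the $L^1$ error in the integrand of the rate. The least order which achieves accuracy $\eps\to0$ and the order used by the cascade (when it is defined) turn out to be, respectively,
\begin{equation}\label{orders}
 \Big(\frac{n_*}{2}+o(1)\Big)\frac{\ln(1/\eps)}{\ln\ln(1/\eps)},
 \qquad
 (2n+o(1))\frac{\ln(1/\eps)}{\ln\ln(1/\eps)}.
\end{equation}
Here, $n_*\in(0,n]$ is a sum of orders of essential singularities, and $n_*=n$ for generic systems. Thus a fourfold reduction is always possible and generically cannot be exceeded. For generic systems, we also show that the best factor is two if the whole matrix spectral function of \cite{VP} is to be approximated, and that linear combinations of rates obtained from AREs and algebraic Lyapunov equations (ALEs) cannot gain more than eight in total order.

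The main difficulty is a lower bound for rational approximation with free poles which has the sharp constant and holds for every large degree. For the exponential function, the best errors are known precisely \cite{Br,Tr}. For functions with essential singularities of finite order, Prokhorov \cite{Pr1,Pr2} bounded products of consecutive errors from above by developing the Hankel operator method of Parfenov \cite{Pa}. Such estimates give the expected exponent along a subsequence, but no bound from below. The order of a meromorphic function is characterised by upper limits of related quantities in \cite{Be}, and the root asymptotics of \cite{BSY} concern geometric rates. We are not aware of a lower bound which applies to the functions arising here. Our proof starts from the Wronskian construction used by Chudnovsky and Chudnovsky \cite{CC} and Osgood \cite{Os} for the functional analogue of Roth's theorem (see also Steinmetz \cite{St}). That theorem limits the order of contact at a point. In order to limit the uniform error instead, we show that the Wronskian approximately factorises at a random point of a shrinking disc around the singularity.

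Section~\ref{sec:sys} recalls the QEF rate. Section~\ref{sec:mod} defines the Gaussian models and finds the accuracy of the cascade. Section~\ref{sec:sing} examines the singularities of the spectral functions. Section~\ref{sec:roth} proves the lower bound for rational approximation, and Section~\ref{sec:hank} applies it to Hankel singular values. Section~\ref{sec:opt} establishes the optimal order. Section~\ref{sec:var} treats matrix approximation and combinations of models. Section~\ref{sec:ex} gives examples and verifies genericity. Section~\ref{sec:conc} summarises the results and their limitations.

\section{Open quantum harmonic oscillators and the QEF growth rate}
\label{sec:sys}

As in \cite{VP}, the vector $X$ of $n$ system variables is driven by $m$ quantum Wiener processes in the vacuum state, with $n$ and $m$ even:
$$
 \rd X=AX\rd t+B\rd W,\qquad [X,X^\rT]=2i\Theta,\qquad \rd W\rd W^\rT=(I_m+iJ)\rd t.
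$$
The matrices $A$, $B$, $\Theta$ are real, $J:=\bJ\otimes I_{m/2}$, and $\bJ:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. With the noise commutator matrix $\mho:=BJB^\rT$, we assume throughout that
\begin{equation}\label{ass}
 A\ \text{is Hurwitz},\qquad \det\Theta\ne0,\qquad\det\mho\ne0.
\end{equation}
The matrix $\Theta$ and the real covariance matrix $\Gamma$ of the invariant state satisfy
\begin{equation}\label{ALE}
 A\Theta+\Theta A^\rT+\mho=0,\qquad A\Gamma+\Gamma A^\rT+BB^\rT=0.
\end{equation}

All spectral functions will be regarded as functions of a complex variable $s$, with $s=i\lambda$ at frequency $\lambda$. We write $F^\sim(s):=F(-s)^\rT$ and denote by $\|\cdot\|_\infty$ the supremum norm on $i\mR$. A function is called real if $\overline{F(\bar s)}=F(s)$. With $E(s):=(sI_n-A)^{-1}$, the ALEs (\ref{ALE}) give
\begin{equation}\label{PhiK}
 \Phi:=EBB^\rT E^\sim=E\Gamma+\Gamma E^\sim,\qquad
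 K:=iE\mho E^\sim=i(E\Theta+\Theta E^\sim).
\end{equation}
The matrix $K$, which is $i\Psi$ in the notation of \cite{VP}, is Hermitian and nonsingular on $i\mR$. For a risk sensitivity parameter $\theta>0$, let
\begin{align}
\label{d}
 D&:=\cosh(\theta K)-\Phi K^{-1}\sinh(\theta K), & d&:=\det D,\\
\label{Delta}
 \Delta&:=SE^\sim\phi(2\theta K)ES, & \Pi&:=U\,\diag(\Delta,\Delta^\sim)U^*,
\end{align}
where
$$
 \phi(u):=\frac{\re^u-1}{u},\qquad S:=\sqrt{BB^\rT-i\mho},\qquad
 U:=\frac1{\sqrt2}\begin{bmatrix}1&1\\-i&i\end{bmatrix}\otimes I_n.
$$
We fix a subcritical $\theta$, which means that
\begin{equation}\label{sub}
 \theta\Delta(i\lambda)\prec I_n,\qquad\lambda\in\mR.
\end{equation}
By \cite{VPJ21} and \cite[Sections 3, 4]{VP}, the QEF rate in the invariant state is then
\begin{equation}\label{Ups}
 \Upsilon:=\lim_{T\to+\infty}\frac1T\ln\mathbf{E}\,\re^{\frac\theta2\int_0^TX^\rT X\rd t}
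 =-\frac1{4\pi}\int_\mR\ln d(i\lambda)\rd\lambda.
\end{equation}
The constants in all asymptotic estimates may depend on $A$, $B$, $\theta$.

The functions $d$, $\Delta$ are holomorphic outside the spectra of $\pm A$, and $d-1$, $\Delta$ are $O(s^{-2})$ at infinity. Since $\Phi^\sim=\Phi$ and $K^\sim=-K$, the matrix $K^{-1}\sinh(\theta K)$ intertwines $D$ and $D^\sim$, so that $d$ is even. The identity $D\re^{\theta K}=I_n-\theta ES^2E^\sim\phi(2\theta K)$ now yields
\begin{equation}\label{dets}
 \det(I_n-\theta\Delta)=d\,\re^{\theta\Tr K},\qquad
 \det(I_n-\theta\Delta^\sim)=d\,\re^{-\theta\Tr K}.
\end{equation}
Hence, $\det(I_{2n}-\theta\Pi)=d^2$, and $d$ is a real function with a positive lower bound on $i\mR$.

\section{Classical Gaussian models and accuracy of the truncated cascade}
\label{sec:mod}

A \emph{model of order $\nu$} consists of a stationary process $\rd Z=\cA Z\rd t+\cB\rd\omega$ in $\mR^\nu$ and a real symmetric, possibly indefinite, weight $H$. Here, $\cA$ is Hurwitz, and $\omega$ is a standard Wiener process whose dimension (the number of inputs) is arbitrary. The spectral function and the determinant of the model are
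$$
 \widehat\Pi:=G^\sim HG,\qquad R:=\det(I-\theta\widehat\Pi),\qquad G(s):=(sI_\nu-\cA)^{-1}\cB,
$$
and we require that $\theta\widehat\Pi\prec I$ on $i\mR$. The classical QEF rate for the cost $Z^\rT HZ$ is
$$
 -\frac1{4\pi}\int_\mR\ln R(i\lambda)\rd\lambda=\frac12\Tr(\cB\cB^\rT\Sigma),
$$
where $\Sigma$ is the stabilising solution of the ARE $\cA^\rT\Sigma+\Sigma\cA+\theta H+\Sigma\cB\cB^\rT\Sigma=0$; see \cite{MG} and \cite[Sections 6, 7]{VP}. The function $R$ is even and is the ratio of a monic polynomial of degree $2\nu$ to $\det(sI_\nu-\cA)\det(sI_\nu+\cA^\rT)$. It therefore has at most $\nu$ poles and at most $\nu$ zeros in the open left half-plane (LHP). Poles and zeros are always counted with multiplicities.

Fix a positive integer $\kappa$ and approximate $\Upsilon$ by the classical rate divided by $\kappa$, which we denote by $\widehat\Upsilon$. The value $\kappa=2$ is used in \cite{VP}. The error $|\Upsilon-\widehat\Upsilon|$ alone admits no lower bound, because a first-order model can be tuned to reproduce any one number. We therefore exclude cancellation between frequencies and put
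\begin{equation}\label{err}
 \cE(h):=\frac1{4\pi}\int_\mR|\ln d(i\lambda)-h(i\lambda)|\rd\lambda,\qquad
 \eps_\nu:=\inf\cE(\kappa^{-1}\ln R).
\end{equation}
The infimum is over all models of order at most $\nu$, whose matrices may depend on $A$, $B$, $\theta$ in any way. A model is \emph{one-sided} if $R-d^\kappa$ does not change sign on $i\mR$. In general, $|\Upsilon-\widehat\Upsilon|\le\cE(\kappa^{-1}\ln R)$, with equality for one-sided models.

The cascade of \cite{VP} is defined if the ALE recursion of \cite[Section 5]{VP} produces nonsingular matrices. Its $r$th truncation has order $\nu_r:=4(r+1)n$. By \cite[Sections 6, 7]{VP}, its spectral function $\Pi_r$ is obtained by replacing $\phi$ in (\ref{Delta}) with the Taylor polynomial of degree $2r+1$. Let $\Delta_r$ and $\Upsilon_r$ be the corresponding approximations of $\Delta$ and $\Upsilon$.

\begin{thm}\label{th:casc}
Suppose (\ref{ass}), (\ref{sub}) hold and the cascade is defined. Then its truncations are one-sided models (with $\kappa=2$), and both $\Upsilon-\Upsilon_r$ and $\|\Pi-\Pi_r\|_\infty$ have the form
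$$
 \exp\Big(-\frac1{2n}\nu_r\ln\nu_r+O(\nu_r)\Big),\qquad r\to+\infty.
$$
\end{thm}

\begin{proof}
Let $N:=2r+2=\nu_r/(2n)$. For real $u$, the Taylor remainder of $\phi$ is $\re^vu^N/(N+1)!$ with some real $v$ such that $|v|\le|u|$. Since $N$ is even and $K$ is bounded on $i\mR$, the matrix $\Delta-\Delta_r$ lies there between two fixed positive multiples of
$$
 T_N:=\frac1{(N+1)!}SE^*(2\theta K)^NES\succcurlyeq0.
$$
Thus $I_n-\theta\Delta_r\succcurlyeq I_n-\theta\Delta$, and both matrices are uniformly bounded and uniformly positive definite. Consequently,
$$
 \ln\det(I_n-\theta\Delta_r)-\ln\det(I_n-\theta\Delta)
$$
lies between fixed positive multiples of $\Tr T_N$. By (\ref{dets}), its even part is $\frac12\ln\det(I_{2n}-\theta\Pi_r)-\ln d$, which proves one-sidedness. Finally, $\|T_N\|_\infty$ and $\int_\mR\Tr T_N(i\lambda)\rd\lambda$ are both of the form $\re^{O(N)}/N!$. The upper bounds follow from $E=O(1/s)$. The lower bounds hold because $S\ne0$ and $E^{-1}$, $K^{-1}$ are bounded for $|\lambda|\le1$.
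\end{proof}

Better models will be constructed by means of the following realisation.

\begin{lem}\label{lem:real}
Let $Y(s)=Y_0+c(sI_\nu-a)^{-1}b$ be a $q\times q$ transfer function with real matrices and $a$ Hurwitz. Then $(Y+Y^\sim)/(1-s^2)=G^\sim HG$ for a stable filter of order $\nu+q$ with $q$ inputs and a real symmetric $H$.
\end{lem}

\begin{proof}
Take
$$
 \cA=\begin{bmatrix}-I_q&0\\b&a\end{bmatrix},\qquad
 \cB=\begin{bmatrix}I_q\\0\end{bmatrix},\qquad
 H=\begin{bmatrix}Y_0+Y_0^\rT&c\\c^\rT&0\end{bmatrix}.
$$
The two blocks of $(s+1)G(s)$ are $I_q$ and $(sI_\nu-a)^{-1}b$, and multiplication gives the result.
\end{proof}

\section{Exponential singularities of the spectral functions}
\label{sec:sing}

An \emph{exponential sum} is a function on a punctured neighbourhood of $t=0$ given by a finite sum
\begin{equation}\label{sum}
 f(t)=\sum_j\alpha_j(t)\re^{q_j(1/t)}.
\end{equation}
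Its coefficients $\alpha_j\not\equiv0$ are meromorphic at $0$, and the $q_j$ are distinct polynomials without constant terms. We will use two classical facts. The exponentials in (\ref{sum}) are linearly independent over the functions meromorphic at $0$. Also, exponentials of algebraic functions with pairwise nonconstant differences are linearly independent over the algebraic functions. To see either fact, divide a shortest relation by one of its terms and differentiate. This places a ratio of two of the exponentials in the coefficient field, although its exponent has a pole.

The representation (\ref{sum}) is therefore unique. The \emph{degree} of $f$ is the largest degree of the $q_j$, with meromorphic functions having degree zero. Fix an integer $\sigma\ge1$ and consider sums of degree at most $\sigma$. The coefficient of $t^{-\sigma}$ in the exponent of a term is its \emph{grade}, and the terms of a common grade form a \emph{component} of the sum. Grades add under multiplication and are preserved by differentiation. The sums of degree less than $\sigma$ are those in which all the grades vanish.

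We call two sums $f_0$, $f_1$ of degree at most $\sigma$ \emph{$\sigma$-independent} if a relation $g_0f_0+g_1f_1=0$, with sums $g_0$, $g_1$ of degree less than $\sigma$, is possible only for $g_0=g_1=0$.

\begin{lem}\label{lem:ind}
If $f$ has degree $\sigma\ge1$, then so does $f^\kappa$, and $1$, $f$ are $\sigma$-independent. If, in addition, $f$ has at least two components, then $f$, $f'$ are $\sigma$-independent.
\end{lem}

\begin{proof}
Let $f_\xi$ be a component whose grade $\xi\ne0$ has the largest modulus. The component of $f^\kappa$ of grade $\kappa\xi$ is $f_\xi^\kappa\ne0$. A relation $g_0+g_1f=0$ implies $g_1f_\xi=0$, whence $g_1=g_0=0$. A relation $g_0f+g_1f'=0$ holds for each component separately. If $g_1\ne0$, two components have the same logarithmic derivative and are proportional, which contradicts their grades being different.
\end{proof}

Let $\fE$ be the class of functions $f$ which are holomorphic on the Riemann sphere outside a finite set $\fS\subset\mC\setminus i\mR$ and have the following property: for some positive integer $p$ and every $a\in\fS$, the function $f(a+t^p)$ is an exponential sum. Its degree, divided by $p$, does not depend on $p$ and is denoted by $\sigma_a(f)$. Put
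\begin{equation}\label{index}
 \ind f:=\sum_{a\in\fS,\ \mathrm{Re}\,a<0}\sigma_a(f),\qquad n_*:=\ind d.
\end{equation}

Any $f\in\fE$ is the sum of $f(\infty)$ and the principal parts of its Laurent series. If $\sigma>\max_a\sigma_a(f)$, the Cauchy estimate on the circle $|s-a|=j^{-1/\sigma}$ bounds the coefficient of $(s-a)^{-j}$ by $\re^{O(j)}j^{-j/\sigma}$. Given $\gamma>0$, retain the terms with $j\le C\nu$, where $C>\gamma\sigma$ is an integer. This yields rational functions $f^{[\nu]}$ of degree $O(\nu)$, with poles in $\fS$, such that
\begin{equation}\label{trunc}
 f-f^{[\nu]}=O(\nu^{-\gamma\nu})
\end{equation}
uniformly outside any neighbourhood of $\fS$. They are real or even whenever $f$ is.

For a simple eigenvalue $a$ of $A$, let $\cP_a$ be its eigenprojection. We will use the conditions
\begin{gather}
\label{G1}
 \text{all eigenvalues } a \text{ of } A \text{ are simple and satisfy } \Tr(\cP_a\Theta)\ne0,\\
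\label{G2}
 \Tr(\cP_a(\Gamma\pm i\Theta))\ne0\ \text{ for all } a \text{ and both signs}.
\end{gather}
They are shown to be generic in Section~\ref{sec:ex}.

\begin{lem}\label{lem:str}
Under (\ref{ass}), the function $d$ and the entries of $\Delta$, $\Delta^\sim$ belong to $\fE$, and the following hold.
\begin{itemize}
\item[(a)] The number $n_*$ does not depend on $\theta>0$, and $0<n_*\le n$.
\item[(b)] The condition (\ref{G1}) implies $\sigma_a(d)=1$ at every eigenvalue of $A$, so that $n_*=n$.
\item[(c)] Under (\ref{G1}), (\ref{G2}), the function $d$ has two components at every eigenvalue of $A$, and there are constant unit vectors $x$, $y$ with $\ind(x^\rT\Delta y)=\ind(x^\rT\Delta^\sim y)=n$.
\end{itemize}
\end{lem}

\begin{proof}
The square-free part of the characteristic polynomial of $K$ annihilates $K$ on $i\mR$, where $K$ is Hermitian, and hence identically. Thus $K$ is diagonalisable over the algebraic functions of $s$. Let $a$ be an eigenvalue of $\pm A$, and $s=a+t^p$. By the Newton--Puiseux theorem, for a suitable $p$, the eigenvalues $\mu_1,\ldots,\mu_n\not\equiv0$ of $K$ and a basis of eigenvectors $x_1,\ldots,x_n$ are algebraic in $s$ and meromorphic in $t$. In view of (\ref{d}), (\ref{Delta}), this proves the membership in $\fE$. By (\ref{PhiK}), the orders $\sigma_a$ of all these functions do not exceed the multiplicity of $a$, whence $n_*\le n$. Furthermore,
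\begin{equation}\label{cols}
 Dx_k=\frac12\sum_\pm\re^{\pm\theta\mu_k}\Big(I_n\mp\frac1{\mu_k}\Phi\Big)x_k.
\end{equation}
Expanding the determinant and collecting equal exponents, we obtain
\begin{equation}\label{dsum}
 d=\sum_jb_j\re^{\theta\eta_j}.
\end{equation}
Here, the $\eta_j$ are distinct functions of the form $\pm\mu_1\pm\ldots\pm\mu_n$, and the $b_j\not\equiv0$ are algebraic in $s$, meromorphic in $t$ and independent of $\theta$.

All branches of the $\mu_k$ vanish at $s=\infty$, so that a nonzero linear combination of them is nonconstant. Hence, for $\theta>0$, no nonempty subsum of (\ref{dsum}) vanishes identically. By grouping the $\eta_j$ according to their principal parts, we see that $p\sigma_a(d)$ is the largest order of their poles in $t$. This does not depend on $\theta$. If $n_*=0$, the even function $d$ is rational. The linear independence then leaves only $\eta_j=0$ in (\ref{dsum}), which contradicts $\partial_\theta d|_{\theta=0}=-\Tr\Phi\not\equiv0$. This proves (a).

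Now let $a$ be an eigenvalue of $A$, and assume (\ref{G1}). The matrix $(s-a)K(s)$ is holomorphic at $a$. Its value $i\cP_a\Theta$ there has rank one and trace $c_a:=i\Tr(\cP_a\Theta)\ne0$. Therefore, $K$ has an eigenvalue $\mu_1=c_a/(s-a)+O(1)$ with a holomorphic rank-one eigenprojection $\cQ$ such that $\cQ(a)=i\cP_a\Theta/c_a$. The other eigenvalues are bounded, since $K(I_n-\cQ)$ has zero residue. Every $\eta_j$ thus has the principal part $\pm c_a/(s-a)$, which proves (b).

By (\ref{cols}), at $\theta=0$, the subsum of (\ref{dsum}) with the principal part $\pm c_a/(s-a)$ equals
$$
 \frac12\det\Big(I_n\mp\frac1{\mu_1}\Phi\cQ\Big)
 =\frac12\Big(1\mp\frac{\Tr(\Phi\cQ)}{\mu_1}\Big)
 \to\frac12\Big(1\mp\frac{\Tr(\cP_a\Gamma)}{c_a}\Big),\qquad s\to a,
$$
where we used $\cP_a\Gamma\cP_a=\Tr(\cP_a\Gamma)\cP_a$. Under (\ref{G2}), both limits are nonzero. Both subsums are therefore nonempty, and $d$ has two components for every $\theta>0$. It follows that both determinants in (\ref{dets}) have $\sigma_a=1$. Hence, each of $\Delta$, $\Delta^\sim$ has an entry with $\sigma_a=1$. The same order is obtained for $x^\rT\Delta y$ and $x^\rT\Delta^\sim y$ at all $a$ if $(x,y)$ avoids the zeros of finitely many nonzero bilinear forms. This proves (c).
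\end{proof}

\section{A lower bound for rational approximation of exponential sums}
\label{sec:roth}

The following theorem deals with one singularity and does not involve the quantum system.

\begin{thm}\label{th:roth}
Let $f_0$, $f_1$ be $\sigma$-independent exponential sums whose coefficients are holomorphic for $0<|t|\le\delta$. For $k$ in an infinite set of positive integers, let $Q_k$ be a monic polynomial of degree at most $k$, and let $P_k$ be holomorphic for $|t|\le\delta$, with $|P_k|+|Q_k|\le\re^{O(k)}$ in this disc. Then
$$
 e_k:=\max_{\delta/2\le|t|\le\delta}|Q_kf_1-P_kf_0|
 \quad\text{satisfies}\quad
 \liminf_{k\to+\infty}\frac{\ln e_k}{k\ln k}\ge-\frac2\sigma.
$$
\end{thm}

\begin{proof}
Suppose $e_k\le k^{-\gamma k}$ along a subsequence, with $\gamma>2/\sigma$. After multiplying $f_0$, $f_1$ by a common power of $t/\delta$, we can assume that their coefficients are holomorphic at $0$. The subscript of $P_k$, $Q_k$ will be omitted.

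Let $V_l$ be the linear span over $\mC$ of all products of at most $l$ terms of $f_0$, $f_1$, with repetitions allowed. Then $f_0V_l$ and $f_1V_l$ are contained in $V_{l+1}$. Since $\dim V_l$ grows at most polynomially, we can fix $l$ so that $M:=\dim V_{l+1}$ and $M':=\dim V_l$ satisfy
\begin{equation}\label{MM}
 2M<\gamma\sigma M'.
\end{equation}
Choose a basis $u_1,\ldots,u_M$ of $V_{l+1}$ among these products, and put
$$
 (y_1,\ldots,y_{2M}):=(Qu_1,\ldots,Qu_M,Pu_1,\ldots,Pu_M).
$$
Each $y_j$ is a holomorphic function times a single exponential $\re^{q_j(1/t)}$, whose grade we denote by $\xi_j$.

We use the derivation $\partial:=t^{\sigma+1}\frac{\rd}{\rd t}$. It maps $q_j(1/t)$ to a polynomial in $t$ with the value $-\sigma\xi_j$ at $0$. For a subset $L$ of $L_0:=\{1,\ldots,2M\}$, the Wronskian of $(y_j)_{j\in L}$ with respect to $\partial$ therefore has the form
$$
 \cW_L=w_L\exp\sum_{j\in L}q_j(1/t),\qquad \cW_\emptyset:=1.
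$$
Here, $w_L$ is holomorphic for $|t|<\delta$, and $|w_L|\le\re^{O(k)}$ for $|t|\le3\delta/4$ by the Cauchy estimates. We will bound $w_{L_0}$ from both sides.

\emph{Step 1: an upper bound.} The map $v\mapsto(f_1v,-f_0v)$ embeds $V_l$ in $V_{l+1}\oplus V_{l+1}$. Hence, a nonsingular linear transformation of the $y_j$, independent of $k$, turns $M'$ of them into functions $(Qf_1-Pf_0)v$ with $v\in V_l$. The Cauchy estimates on the circle $|t|=3\delta/4$, followed by the maximum principle, give
\begin{equation}\label{up}
 |w_{L_0}(t)|\le\re^{O(k)}e_k^{M'},\qquad|t|\le3\delta/4.
\end{equation}

\emph{Step 2: a lower bound within one grade.} Call a nonempty set $L$ pure if the $\xi_j$, $j\in L$, have a common value $\xi$. For such a set, let $\cW_L^0$ be the Wronskian in which $(Q,P)$ is replaced with $(f_0,f_1)$. If $\cW_L^0$ vanished identically, there would be a relation $g_0f_0+g_1f_1=0$, where $g_0$, $g_1$ are linear combinations of the $u_j$ of grade $\xi$, not both zero. Multiplication by $\exp(-\xi t^{-\sigma})$ shows that this contradicts the $\sigma$-independence.

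We can therefore fix an annulus $\delta_1\le|t|\le\delta_2$, with $\delta/2<\delta_1<\delta_2<3\delta/4$, on which $f_0$ and all these $\cW_L^0$ have no zeros. The pair $(Q,P)$ differs from $(Q/f_0)(f_0,f_1)$ by $(0,(Pf_0-Qf_1)/f_0)$. Since a common factor can be taken out of a Wronskian,
$$
 |\cW_L-(Q/f_0)^{|L|}\cW_L^0|\le\re^{O(k)}e_k
$$
on the annulus. Apply Chebyshev's lower bound for monic polynomials on an interval to $\prod_z(x-|z|)$, where $z$ runs over the zeros of $Q$. It provides a radius $x_k\in[\delta_1,\delta_2]$ such that $|Q(t)|\ge\re^{-O(k)}$ for $|t|=x_k$. On this circle,
$$
 w_L=Q^{|L|}\chi_L\,(1+o(1)),
$$
where $\chi_L$ is holomorphic and free of zeros on the annulus and does not depend on $k$. By the argument principle, $w_L$ has at most $|L|k+O(1)$ zeros $z_j$ inside the circle. The minimum principle for $w_L(t)/\prod_j(t-z_j)$ then gives
\begin{equation}\label{prod}
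 |w_L(t)|\ge\re^{-O(k)}\prod_j|t-z_j|,\qquad|t|\le x_k.
\end{equation}

Let $\tau$ be a random point distributed uniformly over the disc
$$
 |t|<\rho:=(k\ln^2k)^{-1/\sigma}.
$$
We denote the expectation by $\bM$ and write $O_{\mathrm P}(a_k)$ for random variables whose ratio to $a_k$ is bounded in probability as $k\to+\infty$. For every $z\in\mC$,
\begin{equation}\label{mean}
 \bM|\tau-z|^{-1}\le2/\rho.
\end{equation}
Since $\ln|\tau-z|\ge\ln\rho-\rho/|\tau-z|$, it follows from (\ref{prod}), (\ref{mean}) and Markov's inequality that, for pure $L$,
\begin{equation}\label{pure}
 \ln|w_L(\tau)|\ge|L|k\ln\rho-O_{\mathrm P}(k).
\end{equation}

\emph{Step 3: separation of grades.} Put $L_\xi:=\{j\in L:\xi_j=\xi\}$. We prove by induction on $|L|$ that
\begin{equation}\label{split}
 \ln|w_L(\tau)|=\sum_\xi\ln|w_{L_\xi}(\tau)|+O_{\mathrm P}(1)
\end{equation}
and that
\begin{equation}\label{logder}
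 \frac{\partial\cW_L}{\cW_L}(\tau)\to-\sigma\sum_{j\in L}\xi_j\quad\text{in probability}.
\end{equation}

First, (\ref{split}) implies (\ref{logder}) for the same $L$. Indeed, by (\ref{pure}), (\ref{split}), there is a point $t_k$ with $|t_k|<\rho$ and $|w_L(t_k)|\ge\re^{-O(k\ln k)}$. Hence, $|w_L/w_L(t_k)|\le\re^{O(k\ln k)}$ for $|t-t_k|\le\delta/2$. By Jensen's formula, $w_L$ has $O(k\ln k)$ zeros $z$ with $|z-t_k|\le\delta/4$. Landau's lemma on the logarithmic derivative \cite[Section 3.9, Lemma $\alpha$]{Ti} gives, with the sum over these zeros,
$$
 \frac{w_L'(t)}{w_L(t)}=\sum_z\frac1{t-z}+O(k\ln k),\qquad|t-t_k|\le\delta/8.
$$
In view of (\ref{mean}),
$$
 \bM\Big|\frac{\partial w_L}{w_L}(\tau)\Big|=O(\rho^\sigma k\ln k)=O(1/\ln k).
$$
The exponential factor of $\cW_L$ then supplies the limit in (\ref{logder}).

The relation (\ref{split}) is trivial for empty and pure sets. Any other set is a disjoint union $L=T\cup\{j,j'\}$ with $\xi_j\ne\xi_{j'}$. Let $T_1:=T\cup\{j\}$ and $T_2:=T\cup\{j'\}$. The Jacobi identity for Wronskians, $\cW_L\cW_T=\pm(\cW_{T_1}\partial\cW_{T_2}-\cW_{T_2}\partial\cW_{T_1})$, takes the form
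$$
 w_Lw_T=\pm w_{T_1}w_{T_2}\Big(\frac{\partial\cW_{T_2}}{\cW_{T_2}}-\frac{\partial\cW_{T_1}}{\cW_{T_1}}\Big).
$$
By (\ref{logder}) for $T_1$, $T_2$, the last factor at $\tau$ converges in probability to $\sigma(\xi_j-\xi_{j'})\ne0$. Take logarithms of the moduli and apply (\ref{split}) to $T$, $T_1$, $T_2$. For each $\xi$, the sets $(T_1)_\xi$, $(T_2)_\xi$ coincide with $L_\xi$, $T_\xi$ in some order. This yields (\ref{split}) for $L$ and completes the induction.

By (\ref{pure}) and (\ref{split}) for $L_0$, there is a point of the disc $|t|<\rho$ at which
$$
 \ln|w_{L_0}|\ge2Mk\ln\rho-O(k)=-\Big(\frac{2M}\sigma+o(1)\Big)k\ln k.
$$
Together with (\ref{up}), this implies $\gamma M'\le2M/\sigma$, which contradicts (\ref{MM}).
\end{proof}

Several singularities have to share the poles of an approximant. The next lemma takes this into account and transfers the bound to the frequency band $\mathbb{I}:=i[0,1]$.

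\begin{lem}\label{lem:glob}
Let $f_0,f_1\in\fE$, with $f_0\ne0$ on $\mathbb{I}$. Suppose $f_0(a_j+t^p)$, $f_1(a_j+t^p)$ are $p\sigma_j$-independent at finitely many distinct points $a_j$ of the LHP, and let $\beta:=\sum_j\sigma_j>0$. Let $R_\nu$ be rational functions of degree $O(\nu)$ with at most $\nu$ poles in the LHP. If, for some $\gamma>0$ and infinitely many $\nu$,
$$
 |f_1/f_0-R_\nu|\le\re^{O(\nu)}\nu^{-\gamma\nu}
$$
on a set $\mathbb{I}_\nu\subset\mathbb{I}$ of length at least $\frac12$, then $\gamma\le2/\beta$.
\end{lem}

\begin{proof}
On any fixed compact set, a polynomial of degree at most $N=O(\nu)$ is bounded by $\re^{O(\nu)}$ times its supremum over $\mathbb{I}_\nu$. This Remez-type inequality follows from Lagrange interpolation at $N+1$ points of $\mathbb{I}_\nu$ spaced at least $1/(4N)$ apart.

Write $R_\nu=P/Q$ with $Q(s):=\prod_z\frac{s-z}{1+|z|}$, where $z$ runs over the finite poles. Then $|Q|\le\re^{O(\nu)}$ on compact sets. The same is true of $P$, because $|P|=O(|Q|)$ on $\mathbb{I}_\nu$. Let $\fS$ be a common singular set of $f_0$, $f_1$. Apply the Remez-type inequality to the polynomial
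$$
 (Qf_1^{[\nu]}-Pf_0^{[\nu]})\prod_{a\in\fS}(s-a)^{C\nu},
$$
formed from the truncations (\ref{trunc}). It follows that, on compact subsets of $\mC\setminus\fS$,
\begin{equation}\label{prop}
 |Qf_1-Pf_0|\le\re^{O(\nu)}\nu^{-\gamma\nu}.
\end{equation}

Take $\delta$ small enough for Theorem~\ref{th:roth} to apply at each $a_j$, and for the discs $|s-a_j|<2\delta^p$ to be disjoint and lie in the LHP. For some $j$, the $j$th disc contains at most $\sigma_j\nu/\beta$ zeros of $Q$. We can pass to a subsequence on which $j$ is fixed. Factorise $Q=\widetilde QV$, where $\widetilde Q$ is the monic polynomial with these zeros. Then $|V|\ge\re^{-O(\nu)}$ for $|s-a_j|\le\delta^p$. Divide (\ref{prop}) by $|V|$ and substitute $s=a_j+t^p$. Theorem~\ref{th:roth} applies to $\widetilde Q$ and $P/V$ with $k:=\lceil p\sigma_j\nu/\beta\rceil$ and $\sigma:=p\sigma_j$. It gives
$$
 \gamma\nu\ln\nu\le\Big(\frac2{p\sigma_j}+o(1)\Big)k\ln k=\Big(\frac2\beta+o(1)\Big)\nu\ln\nu,
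$$
as required.
\end{proof}

\section{Asymptotic behaviour of Hankel singular values}
\label{sec:hank}

The stable part of $f\in\fE$ is the sum of its principal parts in the LHP. Its Hankel singular values $\varsigma_0(f)\ge\varsigma_1(f)\ge\ldots$ are the singular values of the bilinear form
\begin{equation}\label{form}
 (u,v)\mapsto\frac1{2\pi i}\int_{i\mR}u^\rT fv\,\rd s
\end{equation}
on the Hardy space $\mathcal{H}_2$ of the LHP, with $\|u\|^2:=\frac1{2\pi}\int_\mR|u(i\lambda)|^2\rd\lambda$. This definition also covers matrix-valued $f$.

We need two standard facts \cite{Gl}. First, $|\varsigma_\nu(f)-\varsigma_\nu(g)|\le\|f-g\|_\infty$, and $\varsigma_\nu(g)=0$ if the stable part of $g$ has McMillan degree at most $\nu$. Second, balanced truncation at a gap in the singular values preserves stability and reality, and its uniform error is at most twice the sum of the discarded singular values.

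Apply balanced truncation to the stable part of $f^{[\nu]}$ from (\ref{trunc}), discarding all singular values which do not exceed $\varsigma_\nu(f^{[\nu]})$. For any scalar $f\in\fE$ and $\gamma>0$, we obtain rational functions $R_\nu$ of degree $O(\nu)$, with at most $\nu$ poles in the LHP, such that
\begin{equation}\label{BT}
 \|f-R_\nu\|_\infty\le O(\nu)\,(\varsigma_\nu(f)+\nu^{-\gamma\nu}).
\end{equation}
If $f$ is real and all its singularities are in the LHP, then $R_\nu$ is real, stable and of degree at most $\nu$.

In the next proof, the estimate for products follows the method of \cite{Pa,Pr1}. A related interplay between upper and lower limits is studied for geometric rates in \cite{BY}.

\begin{thm}\label{th:hank}
If $f\in\fE$ and $\beta:=\ind f>0$, then
$$
 \lim_{\nu\to+\infty}\frac{\ln\varsigma_\nu(f)}{\nu\ln\nu}=-\frac2\beta.
$$
\end{thm}

\begin{proof}
If $\varsigma_\nu\le\nu^{-\gamma\nu}$ infinitely often, then (\ref{BT}) and Lemmas~\ref{lem:ind}, \ref{lem:glob} for the pair $1$, $f$ imply $\gamma\le2/\beta$. Thus
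\begin{equation}\label{low}
 \ln\varsigma_\nu\ge-(2/\beta+o(1))\nu\ln\nu.
\end{equation}

For each singular point $a$ in the LHP, choose $\widetilde\sigma_a>\sigma_a(f)$, and let $\widetilde\beta:=\sum_a\widetilde\sigma_a$. For large $\nu$, move the contour in (\ref{form}) to the circles $|s-a|=\nu^{-1/\widetilde\sigma_a}$, on which $|f|\le\re^\nu$. The form is then represented by $\mathcal{J}^\rT\mathcal{M}\mathcal{J}$. Here, $\mathcal{J}$ is the restriction operator from $\mathcal{H}_2$ to $L^2$ on the circles, and $\mathcal{M}$ is a multiplication operator of norm at most $\re^\nu$.

Retaining $\lfloor j\widetilde\sigma_a/\widetilde\beta\rfloor$ terms of the Taylor series at each $a$ approximates $\mathcal{J}$ by an operator of rank at most $j$. By the Cauchy estimates on fixed discs around these points, the error is at most $\re^{O(\nu)}\nu^{-j/\widetilde\beta}$, uniformly over $0\le j\le\nu$. Horn's inequality, which bounds the product of the leading singular values of a product of operators by the corresponding products for the factors \cite[Chapter II]{GK}, gives
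$$
 \sum_{j=0}^\nu\ln\varsigma_j\le-\frac{\nu^2\ln\nu}{\widetilde\beta}+O(\nu^2).
$$
For $0<x<1$, the terms with $j\le x\nu$ contribute at least $-(x^2/\beta+o(1))\nu^2\ln\nu$, in view of (\ref{low}). Each of the remaining terms is at least $\ln\varsigma_\nu$. Therefore,
$$
 \limsup_{\nu\to+\infty}\frac{\ln\varsigma_\nu}{\nu\ln\nu}\le-\frac1{1-x}\Big(\frac1{\widetilde\beta}-\frac{x^2}\beta\Big).
$$
Letting $\widetilde\beta\to\beta$ and then $x\to1$ completes the proof.
\end{proof}

\section{Optimal order of a Gaussian model}
\label{sec:opt}

We can now determine the best accuracy in (\ref{err}). The theorem below requires neither the genericity conditions nor the existence of the cascade.

\begin{thm}\label{th:main}
Under (\ref{ass}), (\ref{sub}), for any fixed positive integer $\kappa$,
\begin{equation}\label{main}
 \lim_{\nu\to+\infty}\frac{\ln\eps_\nu}{\nu\ln\nu}=-\frac2{n_*},
\end{equation}
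where $n_*\in(0,n]$ is given by (\ref{index}) and equals $n$ under (\ref{G1}). The same limit holds for the infimum of $|\Upsilon-\widehat\Upsilon|$ over the one-sided models of order at most $\nu$. It is attained, from either side of $\Upsilon$, by models with one input.
\end{thm}

\begin{proof}
Suppose models of order at most $\nu$ satisfy $\cE(\kappa^{-1}\ln R)\le\nu^{-\gamma\nu}$ for infinitely many $\nu$. By Markov's inequality, $|\ln(R/d^\kappa)|\le8\pi\kappa\nu^{-\gamma\nu}$ on a subset of $\mathbb{I}$ of length at least $\frac12$. On this subset, $d^\kappa-R=O(\nu^{-\gamma\nu})$. The function $R$ has degree at most $2\nu$ and at most $\nu$ poles in the LHP. Lemmas~\ref{lem:ind} and \ref{lem:glob}, applied to the pair $1$, $d^\kappa$, give $\gamma\le2/n_*$.

For the converse, consider $f:=(1-s^2)(1-d^\kappa)/\theta$. This is a real even function in $\fE$ with $\ind f=n_*$. Hence, $f=Y+Y^\sim$, where $Y$ is the stable part of $f$ plus $f(\infty)/2$. The function $Y$ is also real and belongs to $\fE$, with $\ind Y=n_*$. By Theorem~\ref{th:hank} and (\ref{BT}) with $\gamma>2/n_*$, there is a real stable $Y_\nu$ of degree at most $\nu-1$ such that
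$$
 \delta_\nu:=\|f-Y_\nu-Y_\nu^\sim\|_\infty\le\exp(-(2/n_*+o(1))\nu\ln\nu).
$$
Lemma~\ref{lem:real}, applied to $Y_\nu\pm\delta_\nu/2$, provides two filters of order at most $\nu$ with one input, along with their weights. The corresponding determinants $R_\pm=1-\theta(Y_\nu+Y_\nu^\sim\pm\delta_\nu)/(1-s^2)$ satisfy
$$
 0\le\pm(d^\kappa-R_\pm)(i\lambda)\le\frac{2\theta\delta_\nu}{1+\lambda^2},\qquad\lambda\in\mR.
$$
Since $d$ has a positive lower bound on $i\mR$, so do $R_\pm$, uniformly for large $\nu$. We thus obtain one-sided models whose values $\widehat\Upsilon$ enclose $\Upsilon$, with $\cE(\kappa^{-1}\ln R_\pm)=O(\delta_\nu)$.
\end{proof}

Inversion of the asymptotic relations in Theorems~\ref{th:casc} and \ref{th:main} leads to (\ref{orders}). The ratio of the order of the truncated cascade to the least order of a model with the same accuracy therefore tends to
\begin{equation}\label{ratio}
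 4n/n_*\ge4,
\end{equation}
with equality under (\ref{G1}). In particular, this limits what can be gained, in the sense of (\ref{err}), by the modified coefficients of \cite[Section 8]{VP} or by any other redesign of the filter and weight.

\section{Matrix approximation and combinations of models}
\label{sec:var}

The models in the proof of Theorem~\ref{th:main} reproduce only a determinant, whereas the cascade approximates the whole matrix $\Pi$. Let $\eps_\nu^{\mathrm{mat}}$ be the infimum of $\|\Pi-\widehat\Pi\|_\infty$ over the models of order at most $\nu$ with $2n$ inputs. In comparison with Theorem~\ref{th:casc}, the generic gain in order is then exactly twofold.

\begin{thm}\label{th:mat}
Under (\ref{ass}), (\ref{sub}), (\ref{G1}), (\ref{G2}),
$$
 \lim_{\nu\to+\infty}\frac{\ln\eps_\nu^{\mathrm{mat}}}{\nu\ln\nu}=-\frac1n.
$$
This rate is attained by replacing the exponential in $\phi$ with its diagonal Pad\'e approximants.
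\end{thm}

\begin{proof}
The stable part of $\widehat\Pi$ has McMillan degree at most $\nu$, so that $\eps_\nu^{\mathrm{mat}}\ge\varsigma_\nu(\Pi)$. Since $U$ in (\ref{Delta}) is unitary, the Hankel singular values of $\Pi$ are those of $\Delta$ and $\Delta^\sim$ taken together. Compression does not increase singular values. Hence, with the vectors from Lemma~\ref{lem:str}(c),
$$
 \varsigma_\nu(\Pi)\ge\min\big(\varsigma_{\lfloor\nu/2\rfloor}(x^\rT\Delta y),\ \varsigma_{\lfloor\nu/2\rfloor}(x^\rT\Delta^\sim y)\big).
$$
By Theorem~\ref{th:hank}, the right-hand side is $\exp(-(1/n+o(1))\nu\ln\nu)$.

Conversely, the $[N/N]$ Pad\'e approximant $\pi_N$ of the exponential satisfies
$$
 \re^u-\pi_N(u)=(-1)^N\frac{N!^2\,u^{2N+1}\re^u}{(2N)!(2N+1)!}(1+o(1))
$$
locally uniformly as $N\to+\infty$; see, for example, \cite{Br,Tr}. Replace $\phi$ in (\ref{Delta}) with $(\pi_N(u)-1)/u$, which is a real rational function of degree $N$, and denote the results by $\widetilde\Delta$, $\widetilde\Pi$. For large $N$, they have no poles on $i\mR$, and
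$$
 \|\Pi-\widetilde\Pi\|_\infty\le\re^{O(N)}N^{-2N}.
$$
The system $\widetilde\Delta$ is an interconnection of $E$, $E^\sim$ and $N$ copies of $K$, so that $\widetilde\Pi$ has McMillan degree at most $4n(N+1)$. Since $\widetilde\Delta$ is Hermitian on $i\mR$, the function $\widetilde\Pi$ is real and satisfies $\widetilde\Pi^\sim=\widetilde\Pi$. It is also $O(s^{-2})$ at infinity. Thus $(1-s^2)\widetilde\Pi=Y+Y^\sim$ with a real stable proper $Y$ of degree at most $2n(N+1)$. By Lemma~\ref{lem:real} and (\ref{sub}), for large $N$, the function $\widetilde\Pi$ comes from a model of order at most $2n(N+2)$ with $2n$ inputs. It remains to take $N:=\lfloor\nu/(2n)\rfloor-2$.
\end{proof}

The class of approximations can also be enlarged. The mean square rate of a model is $\frac1{2\pi}\int_\mR\Tr\widehat\Pi(i\lambda)\rd\lambda$ and is found from an ALE of the order of the model. A linear combination of rates obtained from several AREs and ALEs corresponds to an integrand
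\begin{equation}\label{comb}
 h=\sum_jc_j\ln R_j+\sum_kc_k'\Tr\widehat\Pi_k.
\end{equation}
Let $\eps_\nu^{\mathrm{comb}}$ be the infimum of $\cE(h)$ over such functions, with any number of terms and arbitrary real coefficients, provided the orders of all the terms add up to at most $\nu$.

\begin{thm}\label{th:comb}
Under (\ref{ass}), (\ref{sub}), (\ref{G1}), (\ref{G2}),
$$
 -\frac4n\le\liminf_{\nu\to+\infty}\frac{\ln\eps_\nu^{\mathrm{comb}}}{\nu\ln\nu}
 \le\limsup_{\nu\to+\infty}\frac{\ln\eps_\nu^{\mathrm{comb}}}{\nu\ln\nu}\le-\frac2n.
$$
\end{thm}

\begin{proof}
The last inequality follows from Theorem~\ref{th:main}. For the first one, suppose $\cE(h)\le\nu^{-\gamma\nu}$ for infinitely many $\nu$. The derivative of a term of order $\nu_j$ in (\ref{comb}) is rational, vanishes at infinity and has at most $2\nu_j$ poles in each open half-plane. Hence, $h'$ has degree at most $4\nu$ and at most $2\nu$ poles in the LHP.

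With the truncation (\ref{trunc}), put $g(\lambda):=h(i\lambda)-\ln d^{[\nu]}(i\lambda)$. For large $\nu$, this is a smooth real-valued function on $[0,1]$ with $\int_0^1|g|\rd\lambda=O(\nu^{-\gamma\nu})$. Its derivative is rational of degree $O(\nu)$. For any $\eta>0$, the subset of $[0,1]$ where $|g'|>\eta$ therefore consists of $O(\nu)$ intervals. If their total length exceeds $\frac12$, one of them has length $\ell$ with $1/\ell=O(\nu)$, and the integral of $|g|$ over it is at least $\eta\ell^2/4$. This is impossible if $\eta$ is a large enough constant multiple of $\nu^2\nu^{-\gamma\nu}$. Since (\ref{trunc}) can be differentiated by the Cauchy estimates, we obtain
$$
 d'/d-h'=O(\nu^2\nu^{-\gamma\nu})
$$
on a subset of $\mathbb{I}$ of length at least $\frac12$.

By Lemmas~\ref{lem:ind} and \ref{lem:str}, the functions $d(a+t^p)$, $d'(a+t^p)$ are $p$-independent at each of the $n$ eigenvalues $a$ of $A$ (the derivatives in $s$ and $t$ differ only by a meromorphic factor). Lemma~\ref{lem:glob}, with $2\nu$ and $\gamma/2$ in place of $\nu$ and $\gamma$, yields $\gamma/2\le2/n$.
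\end{proof}

\section{Examples and genericity of the conditions}
\label{sec:ex}

Consider a detuned one-mode OQHO with
\begin{equation}\label{mode}
 A=-I_2+\zeta\bJ,\qquad B=\diag(b_1,b_2),\qquad\Theta=\tfrac12b_1b_2\bJ,
\end{equation}
where $\zeta,b_1,b_2>0$. The matrix $A$ is normal, with the eigenprojections $\frac12(I_2\mp i\bJ)$. From (\ref{ALE}), we find $\Tr(\cP_a\Theta)=\pm\frac i2b_1b_2$ and $\Tr(\cP_a\Gamma)=\frac14(b_1^2+b_2^2)$. Thus (\ref{G1}) holds, and the optimal error is $\exp(-(1+o(1))\nu\ln\nu)$. The traces in (\ref{G2}) are $\frac14(b_1\pm b_2)^2$, so that this condition holds exactly when $b_1\ne b_2$. If $b_1=b_2$, then $K=i\bJ\Phi$, with $\bJ$ and $\Phi$ commuting, and $\ln d=-\theta\Tr\Phi$. A single ALE is then exact, which shows that (\ref{G2}) cannot be omitted from Theorem~\ref{th:comb}.

This example also establishes genericity. If $A$ has a simple spectrum, then, for any matrix $V$, the determinant $\det(\Tr(A^{j+k}V))_{0\le j,k<n}$ equals $\prod_a\Tr(\cP_aV)$ times the discriminant of the characteristic polynomial of $A$. In view of (\ref{ALE}), the conditions (\ref{G1}), (\ref{G2}) and the determinant conditions in (\ref{ass}) amount to the nonvanishing of finitely many rational functions of $(A,B)$. All of them are satisfied by $n/2$ uncoupled modes (\ref{mode}) with distinct $\zeta$ and $b_1\ne b_2$, with any further input channels left unused. Therefore, for any even $m\ge n$, they hold on an open dense set of full measure among the pairs $(A,B)$ with $A$ Hurwitz.

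For special systems, the gain (\ref{ratio}) is larger. Recall that (\ref{dsum}) always contains a nonzero exponent. For a degenerate parametric amplifier with $A=-\diag(a_1,a_2)$, $0<a_1<a_2$, and $B=I_2$, the eigenvalues of $K$ are $\pm((a_1^2-s^2)(a_2^2-s^2))^{-1/2}$. Both singularities in the LHP have order $\frac12$, so that $n_*=1$ and the ratio (\ref{ratio}) equals eight. If $A=-I_n$, all the exponents in (\ref{dsum}) are constant multiples of $1/(1-s^2)$. Then $n_*=1$ in every dimension, and the ratio equals $4n$.

\section{Conclusion}
\label{sec:conc}

We have found the asymptotically least order of a classical Gaussian model which approximates the integrand of the QEF rate in $L^1$, for a fixed OQHO satisfying (\ref{ass}) and a fixed subcritical risk sensitivity parameter. This order is governed by the essential singularities of the determinant $d$ at the eigenvalues of the dynamics matrix. For generic systems, the ARE of \cite{VP} is asymptotically four times as large as is necessary for this purpose, and twice as large as is necessary for approximating the matrix spectral function.

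The bounds concern the order of the equations, not the number of arithmetic operations. In particular, the optimal models in Theorem~\ref{th:main} are obtained by reducing larger ones, and a direct recursion for them would be of interest. For linear combinations of Riccati and Lyapunov rates, the best generic gain has been located only between four and eight, and its exact value remains open.

\end{document}
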